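# A Sharp Threshold for Functional Linear Regression with Nonignorable Missing Responses and an Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Clinical scores that are regressed on imaging data are often missing for reasons related to their values. We study the exponential tilting model $\operatorname{logit}\Pr(\delta=1\mid X,Y)=G(X)+\phi Y$ with no instrument, no follow-up sample, no quantitative smoothness of $G$, and no parametric error law. We assume that $X$ and $G$ are bounded and that the sign of $\phi$ is known. The errors are independent of $X$, and on the side where response is likely their tail is log-concave and no lighter than a normal tail of scale $\sigma$. The slope has polynomially decaying coefficients in a given basis.

Suppose that $\phi$ is bounded with $|\phi|\ge\phi_0$, and let $\kappa=\lim\phi_0\sigma(\tfrac12\log n)^{1/2}/\log\log n$. If $0<\kappa<2$, the minimax risk is $\exp\{-(\log n)^{\kappa/2+o(1)}\}$. If $\kappa>2$, it is a power of $n$, which we determine. If $\kappa=\infty$, it is the complete-data risk up to a factor $n^{o(1)}$. Knowing $\phi$ exactly moves the threshold from 2 to 1. If missingness at random is not excluded, the minimax risk is at least a negative power of $\log n$.

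**Keywords:** Exponential tilting; functional data; identification at infinity; minimax rate; nonignorable missing data.

## 1. Introduction

Imaging studies use curves or images recorded at baseline to predict a later clinical score, and subjects who drop out tend to differ in that very score. Li et al. (2018) addressed this problem by joining the functional linear model to the exponential tilting model of Kim and Yu (2011). Their theory takes the tilting parameter $\phi$ as known, and in practice they estimate it from a follow-up sample of nonrespondents. Their convergence rate is slower than the complete-data rate of Hall and Horowitz (2007), and it contains a small-ball probability that comes from smoothing over a function space. They attribute the slower rate to the nonparametric term $G$. One would like to know how much of the slope can be recovered from the incomplete sample alone.

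Most methods for data missing not at random (MNAR) rely on one of two kinds of extra information. The first is an instrument, that is, a covariate excluded from $G$ (Shao and Wang, 2016). The second is a parametric outcome law. Under normality, Miao et al. (2016) proved identification, and Song (2026) found the minimax slope rate in the fully parametric probit model near ignorability. With normal errors and an unrestricted MNAR component, the optimal squared error is of order $1/\log n$ (Ma et al., 2024; Verchand et al., 2026). With neither kind of information, slopes in general selection models are only partially identified (Honoré and Hu, 2020).

The closest earlier approach is identification at infinity, which goes back to Chamberlain (1986). D'Haultfœuille and Maurel (2013) observed that no instrument is needed if selection stops depending on the covariates as the outcome grows. D'Haultfœuille et al. (2018) turned this into an extremal quantile estimator. Such estimators use only observations so extreme that selection is negligible. For normal-like errors and fixed $\phi$, a cutoff $T$ leaves a bias of order $e^{-\phi T}$ and a sample of size about $ne^{-T^2/(2\sigma^2)}$. Balancing the two suggests an error of only $\exp(-c\sqrt{\log n})$.

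This paper determines the minimax rate as a function of the strength of the tilt, when the error law is unknown. Our assumptions are those of the abstract and are stated in full in Section 3. We show that the bias at cutoff $T$ can be made doubly exponentially small. It is roughly $\exp(-e^{\phi T/2})$ when $\phi$ is known and $\exp(-e^{\phi T/4})$ when it is not. Matching lower bounds show that the constants $1/2$ and $1/4$ cannot be improved, and this produces a sharp threshold. Every fixed nonzero tilt of known sign can be corrected at almost no cost in rate. Tilts of order $\log\log n/\sqrt{\log n}$ with a small constant cannot be corrected at any polynomial rate.

Several tools are adapted from other settings. Approximate elimination of a nuisance effect appears in Dhaene and Weidner (2023), and estimation by pairwise comparisons in Birgé (2006). Randomizing a rough nuisance function is the device of Robins and Ritov (1997). Our inequalities for exponential sums belong to the theory of Müntz polynomials (Borwein and Erdélyi, 1995; Borwein et al., 1994), and we prove the versions that we need.

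Section 2 describes the model and the estimator, and Section 3 states the results. All proofs are in the Supplementary Material that follows. The paper is theoretical and contains no numerical study.

## 2. Functional Linear Regression with an Unknown Error Distribution

### 2.1 Model Setup

We observe $n$ independent copies of $(X,\delta,\delta Y)$, where $\delta$ indicates response. The covariate $X$ lies in a separable Hilbert space $\mathbb H$, so it may combine an image with scalar covariates. The model is

$$Y=\mu(X)+\varepsilon,\qquad \mu(X)=\langle\theta,X\rangle,\tag{2.1}$$

$$\operatorname{logit}\Pr(\delta=1\mid X,Y)=G(X)+\phi Y.\tag{2.2}$$

The intercept is absorbed into $\varepsilon$ and is not estimated. We take $\phi$ positive. For a negative tilt, replace $Y$ by $-Y$.

For a function $\psi$ of $X$, write $\|\psi\|^2=\operatorname{Var}\psi(X)$. Let $\bar\psi$ and $\|\psi\|_n^2$ be its sample mean and variance over all $n$ subjects. Throughout, $L=\log n$ and $\ell=\log\log n$.

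### 2.2 Estimation Method

#### 2.2.1 Estimating Equations

We regress covariates on residuals. At the true $\mu$, for any bounded $\psi$ and large $t$,

$$E\{\psi(X)\mid\delta=1,\ Y-\mu(X)=t\}=E\psi(X)+\sum_{j\ge1}c_je^{-j\phi t}.\tag{2.3}$$

The error density cancels from this expression, and $G$ affects only the coefficients $c_j$. A wrong regression function adds a term that, for a suitable $\psi$, does not die out as $t$ grows. An exponential sum with few terms cannot imitate it. We therefore select the candidate for which (2.3) fits best.

#### 2.2.2 The Estimator

Fix $\eta\in(0,1/4)$, a cutoff $T$, and a closed set $\mathcal S\subset[\phi_0,\Phi]$ of candidate tilts. Put $d_{\mathcal S}=1$ if $\mathcal S$ is a single point and $d_{\mathcal S}=2$ otherwise. Define

$$k=\Big\lfloor\exp\Big\{\frac{(1-3\eta)\phi_0T}{2d_{\mathcal S}}\Big\}\Big\rfloor,\qquad \mathcal P=\Big\{\sum_{j=1}^kc_je^{-j\phi't}:\ \phi'\in\mathcal S,\ c\in\mathbb R^k\Big\}.$$

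Divide $[\eta T,T]$ into $\lceil k^3T\rceil$ equal bins. For a candidate $\mu'$, let $e_i=Y_i-\mu'(X_i)$. Let $\operatorname{Av}_I$ denote the average over respondents with $e_i$ in the bin $I$, set to zero if there are none. The lack of fit is

$$D_n(\mu',\psi)=\inf_{P\in\mathcal P}\max_I\big|\operatorname{Av}_I\{\psi(X_i)-\bar\psi-P(e_i)\}\big|.$$

Given a finite dictionary $\mathcal M$ of regression functions, let $\hat\mu$ minimize over $\mu'\in\mathcal M$ the criterion

$$Q_n(\mu')=\max_{\mu''\in\mathcal M}\big\{D_n(\mu',\mu''-\mu')-T^{-1}\|\mu''-\mu'\|_n^2\big\}.\tag{2.4}$$

Neither $G$ nor the error density is estimated, and there is no smoothing over $\mathbb H$. The choices of $T$ and $\mathcal M$ that attain the minimax rates are given in Section S.2.

## 3. Theoretical Results

We use the following assumptions. All constants are fixed, except that $\phi_0$ may depend on $n$.

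**(A.1)** The law of $X$ has no atoms, $EX=0$, and $\|X\|_{\mathbb H}\le C_0$. For a given orthonormal basis $\{v_j\}$ and some $a>1$, we have $E\langle u,X\rangle^2\asymp\sum_jj^{-a}\langle u,v_j\rangle^2$ uniformly in $u\in\mathbb H$.

**(A.2)** $|\langle\theta,v_j\rangle|\le C_0j^{-b}$ for all $j$, where $b>1/2$.

**(A.3)** $G$ is continuous and $|G|\le B$, where $B>0$.

**(A.4)** $\varepsilon$ is independent of $X$. On $[K,\infty)$ its law has a log-concave density $f$, with $f(t)\ge\exp\{-t^2/(2\sigma^2)-K(1+t)\}$.

**(A.5)** $0<\phi_0\le\Phi/2$. Either $\phi=\phi_0$ is known, in which case we put $d=1$, or $\phi\in[\phi_0,\Phi]$ is unknown, in which case we put $d=2$.

**Remark 1.** Assumption (A.4) places no restriction on the error law below $K$. For suitable $K$ and $\sigma$, it covers normal, skew-normal, logistic and Laplace errors. Boundedness of $X$ and $G$ is implied by (B.1)–(B.2) of Li et al. (2018). Unlike them, we treat the basis as given.

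The first result applies to any bounded regression function, linear or not.

**Theorem 1.** *Let $Y=\mu(X)+\varepsilon$, with $X$ in any measurable space. Suppose that (2.2) and (A.4) hold, with $G$ measurable, $|G|\le B$ and $\phi\in[\phi_0,\Phi]$. Let $\mu$ and all members of $\mathcal M$ be bounded by $M$. There is a constant $C=C(\eta,M,B,K,\sigma,\Phi)$ such that, whenever $\phi_0T\ge C$,*

$$E\|\hat\mu-\mu\|^2\le CT4^{-k}+e^{CT}\Big\{\min_{\mu'\in\mathcal M}\|\mu'-\mu\|^2+\operatorname{dist}(\phi,\mathcal S)^2+e^{T^2/(2\sigma^2)}\frac{\log(n|\mathcal M|)}{n}\Big\}.$$

Now fix any law of $X$ satisfying (A.1). Define the minimax prediction risk

$$\mathcal R_n=\inf_{\hat\theta}\ \sup\ E\|\langle\hat\theta-\theta,\cdot\rangle\|^2,$$

where the supremum is over all slopes, functions $G$, error laws and tilts allowed by (A.2)–(A.5). Put

$$\rho=\frac{a+2b-1}{a+2b},\qquad \kappa_n=\frac{\phi_0\sigma\sqrt{L/2}}{\ell},\qquad n_j=n^{1-j^2/\kappa_n^2}\quad(j=1,2).$$

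With complete data and normal errors, the minimax prediction risk is of order $n^{-\rho}$.

**Theorem 2.** *Suppose that (A.1)–(A.5) hold, that $K$ exceeds a constant $K_0(\sigma)$, and that $\kappa_n\to\kappa\in(0,\infty]$.*

*(i) If $\kappa<d$, then*
$$\mathcal R_n=\exp\{-(\log n)^{\kappa/d+o(1)}\}.$$

*(ii) If $\kappa>d$, then*
$$\mathcal R_n=(n_1^{-\rho}+n_d^{-1})\exp\{o(\ell^2/\phi_0^2)\}.$$

*The minimax risk for the loss $\|\hat\theta-\theta\|_{\mathbb H}^2$ is given by the same expressions raised to the power $\rho'=(2b-1)/(a+2b-1)$.*

**Remark 2.** For finite $\kappa>d$, part (ii) says that

$$\mathcal R_n=n^{-\min\{\rho(1-\kappa^{-2}),\ 1-d^2\kappa^{-2}\}+o(1)}.$$

This describes what it is worth to know $\phi$. For $1<\kappa<2$, knowing it makes a polynomial rate possible. For $2<\kappa<\{3(a+2b)+1\}^{1/2}$, it improves the exponent. For larger $\kappa$, it leaves the exponent unchanged.

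**Corollary 1.** *Suppose that (A.1)–(A.4) hold. There is an estimator, depending only on $\{v_j\}$, $a$, $b$, $C_0$ and $\Phi$, such that for every fixed $\phi\in(0,\Phi]$,*

$$E\|\hat\theta-\theta\|_{\mathbb H}^2\le n^{-(2b-1)/(a+2b)+o(1)},$$

*uniformly over $\theta$, $G$ and the error law.*

This is the exponent of Hall and Horowitz (2007). Li et al. (2018, Remark 2) obtain the exponent $(2b-a-2)/(4a+2b+1)$, with $\phi$ and the conditional expectations in their estimating equations known.

**Theorem 3.** *Suppose that (A.1)–(A.4) hold with $K\ge K_0(\sigma)$, and let the tilt range over $[0,\Phi]$. Then $\mathcal R_n\ge(\log n)^{-C}$ for some $C$ and all large $n$.*

**Remark 3.** The sign of $\phi$ cannot in general be left unknown. Let $X$ be binary, and let $f(t)\propto e^t(1+e^t)^{-2}(1+e^{t-c})^{-1}$, which is log-concave. Consider two models:

- $Y=cX+\varepsilon$, with $\varepsilon\sim f$ and response logit $c(X-1)+Y$;
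- $Y=\varepsilon$, with $\varepsilon\sim f(c-\cdot)$ and response logit $2cX-Y$.

Direct multiplication shows that they have the same observed law, although their slopes are $c$ and $0$.

**Remark 4.** The estimator (2.4) searches a large dictionary, and we make no claim about computing time. We do not treat the boundary $\kappa=d$, and we give no upper bound to accompany Theorem 3.

## Supplementary Material

The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, $k$, $T$ or $\phi_0$.

### S.1 Proof of Theorem 1

**Lemma 1.** *Let $F(t)=\sum_{\lambda\in\Lambda}c_\lambda e^{-\lambda t}$ be real. Suppose that $\Lambda$ lies in the union of $d$ sets $\{j\phi_i:1\le j\le k\}$ with $\phi_i\in[\phi_0,\Phi]$. Then, in $L^2(0,\infty)$,*

$$\|e^{\phi_0t/2}F\|_2\le(2k+1)^d\|F\|_2,\qquad \|F'\|_2\le2d\Phi k^2\|F\|_2.$$

*Proof.* The Laplace transform of $F$ is $\hat F(\zeta)=p(\zeta)/\prod_\lambda(\lambda+\zeta)$, where $p$ is a real polynomial of degree less than $|\Lambda|$. Let $F_1$ have transform $p(-\zeta)/\prod_\lambda(\lambda+\zeta)$. Plancherel's theorem gives $\|F_1\|_2=\|F\|_2$. Moreover,

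$$\hat F(\zeta)=\hat F_1(-\zeta)\prod_\lambda\frac{\lambda-\zeta}{\lambda+\zeta}.$$

On the line $\operatorname{Re}\zeta=-\phi_0/2$, the modulus of the product is at most

$$\prod_\lambda\frac{\lambda+\phi_0/2}{\lambda-\phi_0/2}\le\Big(\prod_{j=1}^k\frac{j+1/2}{j-1/2}\Big)^d=(2k+1)^d.$$

Plancherel's theorem on this line gives $\|e^{\phi_0t/2}F\|_2\le(2k+1)^d\|e^{-\phi_0t/2}F_1\|_2$, which proves the first inequality.

For the second, let $\mathsf D$ be differentiation on the span of the exponentials. In the Gram–Schmidt basis it is triangular, with diagonal entries $-\lambda$. Integration by parts shows that $\mathsf D+\mathsf D^*$ has rank one, and its trace is $-2\sum\lambda$. By triangularity, $\|\mathsf D\|_{\rm HS}\le\|\mathsf D+\mathsf D^*\|_{\rm HS}=2\sum\lambda\le 2d\Phi k^2$. ∎

*Proof of Theorem 1.* Since $\phi_0\le\Phi$, the condition $\phi_0T\ge C$ makes both $T$ and $k$ as large as we need.

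**Step 1: the error tail.** Let $V=-\log f$, and let $V'$ be its right derivative. There is a constant $t_*$ such that

$$c\le V'(t)\le Ct\qquad(t\ge t_*).\tag{S.1}$$

Indeed, if $V'(K+1/c)<c$, convexity gives $V\le V(K)+1$ on $[K,K+1/c]$. For small $c$ this contradicts $\int f\le1$. Thus $f$ decreases beyond $K+1/c$, and $V\ge0$ beyond $K+1/c+1$. There, $V'(t)\le\{V(2t)-V(t)\}/t\le Ct$. We may assume that $\eta T\ge t_*+2M$.

Fix $\mu'\in\mathcal M$ and put $\Delta=\mu-\mu'$. Given $X$, the residual of a respondent has subdensity $f(t-\Delta)H$ at $t\in[\eta T,T]$, where

$$H=(1+\gamma e^{-\phi t})^{-1},\qquad \gamma=e^{-G-\phi\mu'}\le\Gamma:=e^{B+\Phi M}.$$

In particular $c\le H\le1$. Define

$$R_\psi(t)=\frac{E\{\psi f(t-\Delta)H\}}{E\{f(t-\Delta)H\}},\qquad A_\psi(t)=\frac{E(\psi H)}{EH},\qquad s_\psi=R_\psi-A_\psi.$$

Then $R_\psi(t)=E(\psi\mid\delta=1,e=t)$. By (S.1), the values of $f(t-\Delta)$ at two covariate values differ by a factor of at most $e^{CT}$. Hence the corresponding conditional variance of $\psi$ is at most $e^{CT}\|\psi\|^2$.

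**Step 2: the selection term $A_\psi$.** Put $u=e^{-\phi t}$. For complex $|u|\le1/(3\Gamma)$ we have $|H-1|\le1/2$, so

$$|A_\psi-E\psi|=\frac{|E\{(\psi-E\psi)(H-1)\}|}{|EH|}\le\|\psi\|.$$

By Cauchy's estimate, $A_\psi-E\psi=\sum_{j\ge1}c_ju^j$ with $|c_j|\le(3\Gamma)^j\|\psi\|$. We may assume that $e^{-\phi_0\eta T}\le1/(6\Gamma)$. Truncate the series at $k$, and replace $\phi$ by its nearest point in $\mathcal S$. This gives $P_\psi\in\mathcal P$ with

$$\sup_{[\eta T,T]}|A_\psi-E\psi-P_\psi|\le\beta\|\psi\|,\qquad \beta=2^{-k}+2T\operatorname{dist}(\phi,\mathcal S).\tag{S.2}$$

**Step 3: the signal $s_\psi$.** Let a circle denote evaluation at an independent copy of $X$. Then

$$s_\psi(t)=\frac{E[(\psi-\psi^\circ)\{f(t-\Delta)-f(t-\Delta^\circ)\}HH^\circ]}{2E\{f(t-\Delta)H\}\,EH}.\tag{S.3}$$

Together with (S.1), this gives

$$|s_\psi(t)|\le e^{CT}\|\psi\|\,\|\Delta\|.\tag{S.4}$$

For $\psi=\Delta$, the integrand in (S.3) is nonnegative, because $f$ decreases. Setting $H\equiv1$ therefore changes $s_\Delta$ by at most a constant factor:

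$$cS(t)\le s_\Delta(t)\le CS(t),\qquad S(t)=\frac{E\{\Delta f(t-\Delta)\}}{Ef(t-\Delta)}-E\Delta.\tag{S.5}$$

By log-concavity, $f(t'-x)/f(t-x)$ is nondecreasing in $x$ when $t'>t$. Hence $S$ is nondecreasing on $[t_*+2M,\infty)$. At $t=t_*+2M$, (S.1) and the version of (S.3) with $H\equiv1$ give $S\ge c\|\Delta\|^2$. The same bound then holds throughout $[\eta T,T]$.

**Step 4: sampling error.** Put

$$\xi^2=e^{T^2/(2\sigma^2)+C_1T}\log(n|\mathcal M|)/n,$$

with $C_1$ large. The theorem is trivial if $\xi>1$, so assume $\xi\le1$.

There are at most $e^{CT}$ bins. By (A.4), a subject responds and falls in a given bin with probability at least $\exp\{-T^2/(2\sigma^2)-CT\}$. Given all $(\delta_i,\delta_ie_i)$, the variables $\psi(X_i)$ are independent. Apply Chernoff's bound to the bin counts and Bernstein's inequality to the averages, using the variance bound of Step 1. With probability at least $1-1/n$, the following hold for all $\mu',\mu''\in\mathcal M$, with $\psi=\mu''-\mu'$. Every bin is occupied, and

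$$|\operatorname{Av}_I\{\psi(X_i)-R_\psi(e_i)\}|+|\bar\psi-E\psi|\le\xi\|\psi\|+\xi^2,$$

$$\tfrac12\|\psi\|^2-\xi^2\le\|\psi\|_n^2\le2\|\psi\|^2+\xi^2.$$

We work on this event. Put $\chi(\psi)=(\beta+\xi)\|\psi\|+\xi^2$. By (S.2),

$$\big|\operatorname{Av}_I\{\psi(X_i)-\bar\psi-P_\psi(e_i)\}-\operatorname{Av}_Is_\psi(e_i)\big|\le\chi(\psi).\tag{S.6}$$

With (S.4), it follows that

$$D_n(\mu',\psi)\le e^{CT}\|\psi\|\,\|\Delta\|+\chi(\psi).\tag{S.7}$$

**Step 5: exponential sums cannot absorb the signal.** We claim that

$$D_n(\mu',\psi)\ge c\|\Delta\|^2-e^{CT}\|\psi-\Delta\|\,\|\Delta\|-\chi(\psi).\tag{S.8}$$

Take any $P\in\mathcal P$, let $\omega$ be its largest discrepancy over the bins, and put $F=P-P_\psi$. The exponents of $F$ lie in $d_{\mathcal S}$ arithmetic progressions. By continuity, each bin contains a point $t_I$ with $F(t_I)=\operatorname{Av}_IF(e_i)$. Since $s_\psi=s_\Delta+s_{\psi-\Delta}$, (S.4) and (S.6) give

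$$|F(t_I)-\operatorname{Av}_Is_\Delta(e_i)|\le\omega':=\omega+\chi(\psi)+e^{CT}\|\psi-\Delta\|\,\|\Delta\|.$$

Let $T'$ be the largest bin endpoint not exceeding $(1-\eta)T$. By (S.5) and the monotonicity of $S$,

$$|F(t_I)|\le CS(T')+\omega'\ \text{ left of }T',\qquad F(t_I)\ge cS(T')-\omega'\ \text{ right of }T'.\tag{S.9}$$

Apply Lemma 1 to $F(\eta T+\cdot)$. By the definition of $k$,

$$\int_{T'}^\infty F^2\le(2k+1)^{2d_{\mathcal S}}e^{-\phi_0(T'-\eta T)}\int_{\eta T}^\infty F^2\le Ce^{-\eta\phi_0T}\int_{\eta T}^\infty F^2.$$

Let $\bar F$ be the step function equal to $F(t_I)$ on $I$. The bins have length at most $k^{-3}$, so the derivative bound in Lemma 1 gives

$$\int_{\eta T}^T(F-\bar F)^2\le Ck^{-2}\int_{\eta T}^\infty F^2.$$

The last two displays imply $\int_{T'}^T\bar F^2\le\vartheta^2\int_{\eta T}^{T'}\bar F^2$, where $\vartheta\to0$ as $\phi_0T\to\infty$. By (S.9),

$$\sqrt\eta\,\{cS(T')-\omega'\}_+\le\vartheta\{CS(T')+\omega'\}.$$

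For small $\vartheta$ this forces $\omega'\ge cS(T')\ge c\|\Delta\|^2$, which proves (S.8).

**Step 6: conclusion.** Let $\mu^*\in\mathcal M$ minimize $\|\mu'-\mu\|$, and let $\alpha$ be the minimum. Maximizing the quadratic in $\|\psi\|$ that results from (S.7) gives

$$Q_n(\mu^*)\le CT(e^{CT}\alpha^2+\beta^2+\xi^2).$$

To bound $Q_n(\hat\mu)$ from below, take $\mu''=\mu^*$ and write $x=\|\hat\mu-\mu\|$. Then $\|\psi-\Delta\|=\alpha$, and (S.8) gives

$$Q_n(\hat\mu)\ge cx^2-e^{CT}\alpha x-(\beta+\xi)(x+\alpha)-2\xi^2-4(x^2+\alpha^2)/T.$$

Since $Q_n(\hat\mu)\le Q_n(\mu^*)$ and $T$ is large, $x^2\le CT(e^{CT}\alpha^2+\beta^2+\xi^2)$. The exceptional event adds at most $4M^2/n$ to the risk. ∎

### S.2 Upper Bounds in Theorem 2, and Proof of Corollary 1

Let $\mathcal M_J$ consist of the linear functions whose coefficients satisfy (A.2), lie in $n^{-1}\mathbb Z$, and vanish after the $J$th. Then

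$$\log|\mathcal M_J|\le CJL,\qquad \min_{\mathcal M_J}\|\mu'-\mu\|^2\le C(J^{1-a-2b}+n^{-2}).$$

Put $N=ne^{-T^2/(2\sigma^2)}$ and $J=\lceil N^{1/(a+2b)}\rceil$. For $N\ge1$, Theorem 1 gives

$$E\|\hat\mu-\mu\|^2\le CT4^{-k}+e^{CT}\{LN^{-\rho}+\operatorname{dist}(\phi,\mathcal S)^2\}.\tag{S.10}$$

*Part (i).* Let $\mathcal S$ be the set of tilts allowed by (A.5), and take $T=(1-\eta)\sigma\sqrt{2L}$. Then $k=\lfloor L^{(1-3\eta)(1-\eta)\kappa_n/d}\rfloor$, $N=n^{1-(1-\eta)^2}$ and $e^{CT}=n^{o(1)}$. Since $\kappa<d$, the bound (S.10) is eventually at most $\exp\{-L^{(1-4\eta)\kappa/d}\}$. Now let $\eta\downarrow0$.

*Part (ii).* Put $T_j=2j\ell/\{(1-4\eta)\phi_0\}$. When $T=T_j$ and $d_{\mathcal S}=j$, we have $k\ge L^{1+\eta}$ for large $n$, so the first term in (S.10) is negligible. Also

$$T_j^2/(2\sigma^2)=\frac{j^2L}{(1-4\eta)^2\kappa_n^2},\qquad Le^{CT_j}=\exp\{o(\ell^2/\phi_0^2)\}.$$

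For $d=1$, apply (S.10) with $\mathcal S=\{\phi_0\}$ and $T=T_1$, and let $\eta\downarrow0$.

For $d=2$, split the sample in half. On the first half, compute an estimator $\hat\mu_{\phi'}$ with $\mathcal S=\{\phi'\}$ and $T=T_1$, for each $\phi'$ in a grid of mesh $1/n$ on $[\phi_0,\Phi]$. The estimator at the grid point nearest to $\phi$ satisfies (S.10) with $\operatorname{dist}(\phi,\mathcal S)\le1/n$.

On the second half, apply (2.4) to the dictionary $\{\hat\mu_{\phi'}\}$, with $\mathcal S=[\phi_0,\Phi]$ and $T=T_2$. This dictionary has $O(n)$ members. Applying Theorem 1 conditionally on the first half bounds the risk by

$$Le^{CT_2}\big\{(ne^{-T_1^2/(2\sigma^2)})^{-\rho}+(ne^{-T_2^2/(2\sigma^2)})^{-1}\big\}.$$

Let $\eta\downarrow0$.

*Loss in $\mathbb H$.* Both $\hat\theta$ and $\theta$ satisfy (A.2). Hence $\|\hat\theta-\theta\|_{\mathbb H}^2\le Cj^a\|\hat\mu-\mu\|^2+Cj^{1-2b}$ for every $j\ge1$. Optimizing over $j$ and applying Jensen's inequality gives

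$$E\|\hat\theta-\theta\|_{\mathbb H}^2\le C(E\|\hat\mu-\mu\|^2)^{\rho'}.$$

*Corollary 1.* Take $\eta=1/8$, $\phi_0=1/\ell$, $\mathcal S=[\phi_0,\Phi]$, $T=8\ell^2$ and $J=\lceil n^{1/(a+2b)}\rceil$. Then $k=\lfloor L^{5/4}\rfloor$, and a fixed $\phi$ eventually lies in $\mathcal S$. Theorem 1 bounds the prediction risk by $n^{-\rho}e^{C\ell^4}$. Finally, $\rho\rho'=(2b-1)/(a+2b)$. ∎

### S.3 Lemmas for the Lower Bounds

By rescaling $Y$ we may take $\sigma=1$. We first enlarge the model. In the *extended model*, the response probability is

$$\int\{1+e^{-g-\phi Y}\}^{-1}\nu_X(dg),$$

where $\nu_x$ is a measurable family of probability measures on $[-B,B]$.

**Lemma 2.** *Under (A.1), the minimax risks in the extended model are at most a constant times those under (A.3).*

*Proof.* Up to constants, both losses are weighted sums of squared coordinate errors. Projecting an estimator onto the set (A.2) reduces these sums, so we may treat the losses as bounded.

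Partition $\mathbb H$ into finitely many cells of probability at most $\vartheta$, and attach independent uniform variables to the cells. Let $G(x)$ be the quantile of $\nu_x$ at the variable attached to the cell of $x$. With probability at least $1-n^2\vartheta$, the $X_i$ fall in distinct cells. Thus the resulting mixture of sample laws is within $n^2\vartheta$, in total variation, of the sample law in the extended model.

Each such $G$ is a limit in $L^1(P_X)$ of continuous functions bounded by $B$, and the corresponding sample laws converge in total variation. Let $\vartheta\to0$. ∎

The next lemma shows that exponential sums can imitate a parabola over essentially the whole range that Lemma 1 permits. Put $q=1+1/(2k)$, $q_1=1$ and $q_2=q$.

**Lemma 3.** *For $d\in\{1,2\}$ and $k\ge5$, there are real polynomials $P_1,\dots,P_d$ of degree at most $k$, with $P_i(0)=0$ and coefficients bounded by $e^{Ck\log k}$, such that $U(s)=\sum_{i\le d}P_i(e^{-q_is})$ satisfies*

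$$U'(0)=0,\qquad |U''(s)-1|\le Ck^{-2d}(\log k)e^{qs}\quad(s\ge-3).$$

*Proof.* Define

$$\Psi_0(\zeta)=\prod_{j=1}^4\frac j{j+\zeta}\prod_{j=5}^k\frac{j-\zeta}{j+\zeta},\qquad \Psi(\zeta)=\prod_{i\le d}\Psi_0(\zeta/q_i).$$

If $\zeta=x+iy$ with $1\le x\le2$, and $j\ge5$, then $|j-\zeta|/|j+\zeta|\le|j-1+iy|/|j+1+iy|$. These bounds telescope, giving $|\Psi_0(\zeta)|\le C(k|\zeta|)^{-2}$. Hence $|\Psi(\zeta)|\le Ck^{-2d}|\zeta|^{-2}$ on the line $\operatorname{Re}\zeta=q$.

We have $\Psi(0)=1$. Put $c_*=-3-\Psi'(0)$, which is $O(\log k)$. Partial fractions give

$$\frac{\Psi(\zeta)(1+c_*\zeta)}{\zeta^2}=\frac1{\zeta^2}-\frac3\zeta-\sum_\lambda\frac{c_\lambda}{\zeta+\lambda},$$

where $\lambda$ ranges over $\{q_ij:i\le d,\ j\le k\}$. These poles are at least $1/(2k)$ apart, so $|c_\lambda|\le(Ck^2)^{2k+1}$.

Invert the Laplace transform at the point $s+3$, along $\operatorname{Re}\zeta=q$. With $A(s)=\sum_\lambda c_\lambda e^{-\lambda(s+3)}$, we obtain

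$$|s-A(s)|+|1-A'(s)|\le Ck^{-2d}(\log k)e^{qs}\qquad(s\ge-3).$$

Let $U$ be the antiderivative of $A(s)-A(0)e^{-s}$ that vanishes at $+\infty$. ∎

We next describe a large family of response probabilities in the extended model. For $\tau>0$, let $\Omega_\tau=(\mathbb C\cup\{\infty\})\setminus[-e^\tau,-e^{-\tau}]$, and put

$$w_\pm=(1+e^{\pm\tau}u)^{1/2},\qquad H_\tau(u)=\frac1{w_+w_-},\qquad z_\tau(u)=\frac{w_+-w_-}{w_++w_-}.$$

The ratio $w_-/w_+$ maps $\Omega_\tau$ conformally onto the right half-plane. So $z_\tau$ maps $\Omega_\tau$ conformally onto the unit disc. It increases on $[0,\infty]$ from $0$ to $\tanh(\tau/2)$.

**Lemma 4.** *(a) Let $F$ be holomorphic on $\Omega_\tau$ and real on $[0,\infty)$, with $F(0)=1$ and $\operatorname{Re}F>0$. Then there is a probability measure $\nu$ on $[-\tau,\tau]$ such that*

$$H_\tau(u)F(u)=\int(1+e^{-g}u)^{-1}\nu(dg)\qquad(u\ge0).$$

*(b) If $u\in\Omega_{2\tau}$ and $|h|,|h'|\le\tau$, then $|z_\tau(e^hu)-z_\tau(e^{h'}u)|\le C|h-h'|^{1/2}$.*

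*Proof.* (a) Apply the Herglotz representation in the variable $z=z_\tau(u)$. For $u\ge0$, it expresses $F(u)$ as an average over $\alpha$ of $(1-z^2)/(1+2z\cos\alpha+z^2)$. Direct substitution gives

$$H_\tau(u)\frac{1-z^2}{1+2z\cos\alpha+z^2}=\frac1{1+(\cosh\tau+\sinh\tau\cos\alpha)u},$$

and the coefficient of $u$ lies in $[e^{-\tau},e^\tau]$.

(b) Differentiation gives $uz_\tau'(u)=z_\tau(u)H_\tau(u)$. With $y=h+\log|u|$, the derivative of $z_\tau(e^hu)$ in $h$ is therefore bounded by $|1-e^{y+\tau}|^{-1/2}|1-e^{y-\tau}|^{-1/2}$. This function is bounded apart from two inverse-square-root singularities. Integrating it proves the claim. ∎

Write $\mathrm{Hel}^2=\int(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance.

**Lemma 5.** *There are constants $k_0,C_1,C_2,C$ such that the following holds for large $n$. Let $d\in\{1,2\}$, $k\ge k_0$ and $L^{-1/2}\le\phi\le\Phi/2$. Put*

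$$T=\frac{2d\log k-2\log\log k}{\phi},\qquad m=\lceil C_1(k\log k+\ell)\rceil,\qquad \Xi=\exp\Big\{-\Big(1-\frac C{\log k}\Big)\frac{T^2}2+CT\Big\}.$$

*For each regression function $\Delta$ with $|\Delta(X)|\le e^{-C_2m}$, there is a law $\mathbb P_\Delta$ of one observation in the extended model, with regression function $\Delta$, tilt $\phi$, and errors satisfying (A.4). These laws have the following properties.*

*(a) If $d=1$, then $\mathrm{Hel}^2(\mathbb P_\Delta,\mathbb P_{\Delta'})\le\Xi\,E(\Delta-\Delta')^2+n^{-2}$.*

*(b) If $d=2$, there is another such law $\tilde{\mathbb P}_\Delta$, with regression function $0$ and tilt $q\phi$, for which $\mathrm{Hel}^2(\mathbb P_\Delta,\tilde{\mathbb P}_\Delta)\le\Xi\,E\Delta^2+n^{-2}$.*

*Proof.* Put $\tau=B/4$, $z=z_\tau$ and $H=H_{2\tau}$.

**Step 1: the error density.** The inverse map $z^{-1}$ is holomorphic on the disc of radius $\tanh(\tau/2)$. Choose radii with $z(e^6)<r_1<r_2<\tanh(\tau/2)$. Take $P_i$ from Lemma 3. Then $|P_i\circ z^{-1}|\le e^{Ck\log k}$ on the disc of radius $r_2$.

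Let $Q_i$ be the Taylor polynomial of degree $m$ of $P_i\circ z^{-1}$ at zero. For large $C_1$, Cauchy's estimates on the disc of radius $r_1$ show that

$$Q_i(z(e^{-q_is}))-P_i(e^{-q_is})$$

and its first two derivatives are at most $e^{-cm}$ in modulus for $s\ge-3$. We take $C_1$ so large that $e^{-cm}\le L^{-3}/k$.

Now add the monomial $\{z/z(e)\}^m$ to $Q_1$. At $z=z(e^{-s})$ this term is nonnegative. It exceeds $e^{cm}$ for $s\le-3/2$. For $s\ge-1/2$, it and its first two derivatives are at most $e^{-cm}$ in modulus. Each $Q_i$ vanishes at zero and has coefficients bounded by $e^{Cm}$.

With $\vartheta=C_3/\log k$ and $C_3$ large, define

$$V_i(t)=(1-\vartheta)\phi^{-2}Q_i(z(e^{-q_i\phi t})),\qquad V_0=V_1+V_2,$$

where $V_2=0$ if $d=1$. Lemma 3 gives $|U''-1|\le C/\log k$ on $[-3,\phi T]$. Consequently:

- $|V_0'(0)|\le1$, and $1-2\vartheta\le V_0''\le1$ on $[0,T]$;
- $V_0(t)-V_0(0)\ge t^2/4-1$ on $[-2/\phi,0]$;
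- $V_0(t)-V_0(0)\ge L^2$ on $[-2/\phi,-3/(2\phi)]$.

Let $V$ equal $V_0$ plus a constant on $[-2/\phi,T]$. Extend it beyond $T$ as a $C^1$ function with $V''=1-2\vartheta$. Put $f=e^{-V}$ on $[-2/\phi,\infty)$ and $f=0$ elsewhere, choosing the constant so that $f$ is a density. On $[0,\infty)$, $V$ is convex and

$$(1-2\vartheta)t^2/2-t-C\le V(t)\le t^2/2+t+C,\tag{S.11}$$

with an absolute constant $C$. Thus (A.4) holds when $K\ge K_0$.

The remainder $r=V-V_0$ is constant on $[-2/\phi,T]$. For $t>T$, Lemma 3 and $\phi^{-1}\le T$ give $|r'(t)|\le e^{Ct}$.

**Step 2: the first mechanism.** For a number $\Delta$ with $|\Delta|\le e^{-C_2m}$, put

$$\pi_\Delta(t)=H(e^{-\phi t})\exp\{V_1(t-\Delta)-V_1(t)\}.$$

As a function of $u=e^{-\phi t}$, the exponent is

$$(1-\vartheta)\phi^{-2}\{Q_1(z(e^{\phi\Delta}u))-Q_1(z(u))\}.$$

It is holomorphic on $\Omega_{2\tau}$ and vanishes at $u=0$. By Lemma 4(b), its modulus is at most $Le^{Cm}|\Delta|^{1/2}$, which is at most 1 for large $C_2$. Its exponential therefore has positive real part.

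By Lemma 4(a), $\pi_\Delta$ is a response probability of the extended model with tilt $\phi$. The mixing measure depends continuously on $\Delta$, because the moments of $e^{-g}$ do.

Let $\mathbb P_\Delta$ have error density $f$ and response probability $\pi_{\Delta(X)}(Y)$. For $t\ge-1.8/\phi$, its respondent subdensity is

$$p_\Delta(t)=f(t-\Delta)\pi_\Delta(t)=H(e^{-\phi t})\exp\{-V_1(t)-V_2(t-\Delta)-r(t-\Delta)\}.\tag{S.12}$$

**Step 3: the second mechanism, for $d=2$.** Put

$$\tilde f(t)=\frac{f(t)H(e^{-\phi t})}{H(e^{-q\phi t-h})},\qquad \tilde\pi_\Delta(t)=H(e^{-q\phi t-h})\exp\{V_2(t)-V_2(t-\Delta)\}.$$

The function $s\mapsto\log H(e^{-s})$ has derivative in $(0,1)$, and its derivatives decay exponentially as $s\to+\infty$. At $h=0$ we therefore have $\int\tilde f=1+O(1/k)$. For $|h|\le\tau$, the derivative of this integral in $h$ is at most $-c$. So some $h=O(1/k)$ makes $\tilde f$ a density.

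On $[0,\infty)$, the function $\log(\tilde f/f)$ and its second derivative are $O(1/k)$. Hence $\tilde f$ satisfies (A.4). Also $\tilde f\le Cf$ everywhere.

The argument of Step 2, in the variable $u=e^{-q\phi t-h}$, shows that $\tilde\pi_\Delta$ is a response probability with tilt $q\phi$. Its mixing measure is supported in $[h-2\tau,h+2\tau]\subset[-B,B]$.

Let $\tilde{\mathbb P}_\Delta$ have regression function $0$, error density $\tilde f$, and response probability $\tilde\pi_{\Delta(X)}(Y)$. For $t\ge-1.8/\phi$, its respondent subdensity is

$$\tilde p_\Delta(t)=H(e^{-\phi t})\exp\{-V_1(t)-V_2(t-\Delta)-r(t)\}.\tag{S.13}$$

**Step 4: the distance.** Condition on $X$. Let $p,p'$ be the two subdensities being compared, and put $\Delta'=0$ in case (b). In both cases, (S.12) and (S.13) give

$$\log(p/p')=r(t-\Delta')-r(t-\Delta)\qquad(t\ge-1.8/\phi).$$

We consider three ranges of $t$.

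- Below $-1.8/\phi$, both subdensities have mass at most $n^{-3}$, by Step 1.
- On $[-1.8/\phi,T-1]$, they coincide.
- Above $T-1$, use $(\sqrt p-\sqrt{p'})^2\le\max(p,p')\log^2(p/p')$, the bound on $r'$, and (S.11). This range contributes at most $\Xi(\Delta-\Delta')^2$.

Both nonresponse probabilities are bounded below by a constant, and they differ by at most $\int|p-p'|$. The outcome $\delta=0$ therefore contributes at most $C\int(\sqrt p-\sqrt{p'})^2$. Enlarge the constant in $\Xi$ and integrate over $X$. ∎

### S.4 Lower Bounds in Theorems 2 and 3

If $n\,\mathrm{Hel}^2\le1/4$, the two sample laws are within $1/2$ in total variation. We use two standard consequences (Tsybakov, 2009, Theorems 2.2 and 2.12). By the two-point method, the risk is then at least a constant times the squared distance between the two parameters. By Assouad's lemma, if the condition holds for all neighbors in a $J$-dimensional hypercube, the worst-case expected Hamming error is at least $J/4$. By Lemma 2, we may work in the extended model.

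Let $\theta^J=C_0\sum_{J<j\le2J}j^{-b}v_j$ and $\Delta_J=\langle\theta^J,\cdot\rangle$. Then

$$|\Delta_J(X)|\le CJ^{1/2-b},\qquad E\Delta_J^2\asymp J^{1-a-2b},\qquad \|\theta^J\|_{\mathbb H}^2\asymp J^{1-2b}.$$

The first bound also holds for every subsum of $\theta^J$. Each argument below gives a prediction risk of at least $cJ^{1-a-2b}$ and a risk in $\mathbb H$ of at least $cJ^{1-2b}$. The second is a constant times the $\rho'$th power of the first, so we record only the prediction risk.

*Theorem 2(i).* Fix $\eta>0$. Apply Lemma 5 with $\phi=\phi_0$ and $k=\lceil L^{(1+\eta)\kappa/d}\rceil$. Then $T=\{1+\eta+o(1)\}\sqrt{2L}$, so $n\Xi\to0$.

Take $J=\lceil e^{C_4m}\rceil$, with $C_4$ large enough that $|\Delta_J|\le e^{-C_2m}$. Compare $\mathbb P_{\Delta_J}$ with $\mathbb P_0$ if $d=1$, and with $\tilde{\mathbb P}_{\Delta_J}$ if $d=2$. In the second case, $q\phi_0\in[\phi_0,\Phi]$. The two-point method gives

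$$\mathcal R_n\ge e^{-Cm}=\exp\{-L^{(1+\eta)\kappa/d+o(1)}\}.$$

Let $\eta\downarrow0$.

*Theorem 2(ii).* Take $\phi=\phi_0$ and $k=\lfloor L/\ell^2\rfloor$, so that $m=o(L)$. Apply Lemma 5 with its index $d$ set to $j\in\{1,\dots,d\}$. Then $T=\{1+o(1)\}2j\ell/\phi_0$, and

$$N_j:=n\Xi=n_j\exp\{o(\ell^2/\phi_0^2)\}\ge n^c.$$

Since $m=o(L)$, any $J\ge n^c$ meets the size condition on $\Delta$ in Lemma 5.

For $j=1$, take $J=\lceil CN_1^{1/(a+2b)}\rceil$, and consider the hypercube of all subsums of $\theta^J$. By Lemma 5(a), neighbors satisfy

$$n\,\mathrm{Hel}^2\le C'N_1J^{-a-2b}+1/n\le1/4$$

when $C$ is large. Assouad's lemma gives $\mathcal R_n\ge cN_1^{-\rho}$. This holds whether or not $\phi$ is known, and it completes the case $d=1$ because $n_1^{-1}\le n_1^{-\rho}$.

For $j=d=2$, take $J=\lceil CN_2^{1/(a+2b-1)}\rceil$, and compare $\mathbb P_{\Delta_J}$ with $\tilde{\mathbb P}_{\Delta_J}$. Lemma 5(b) and the two-point method give $\mathcal R_n\ge cN_2^{-1}$. Combining the two bounds proves (ii). ∎

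*Theorem 3.* Apply Lemma 5 with $d=1$ and $k$ a large constant. Choose $\phi\asymp L^{-1/2}$ so that $T=3\sqrt L$. Then $n\Xi\to0$ and $m\le C\ell$. Comparing $\mathbb P_{\Delta_J}$ with $\mathbb P_0$ for $J=\lceil e^{C_4m}\rceil$ gives $\mathcal R_n\ge e^{-C\ell}=(\log n)^{-C}$. ∎
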